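# The Chain Graph Intervention Formula and its Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intervention formula for chain graphs has the truncated factorization for directed acyclic graphs and ordinary conditioning as its two extremes. We ask whether there are any other formulae of this kind. We consider rules which take an arbitrary positive distribution of finitely many discrete variables and return the distribution obtained when the variables are confined to given sets of values. We require that interventions compose, that confining a variable preserves the conditional odds of its remaining values, that independent noise is irrelevant, that randomized experiments are read correctly, and that the rule is smooth. We prove that the only such rules are the chain graph formulae, one for each ordered partition of the variables. The assumptions mention no graph, ordering or dynamic process, so the absence of partially directed cycles and the chain graph Markov property become conclusions. None of the five requirements can be dropped, and a directed cycle becomes possible if three-factor interactions are excluded.

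KEYWORDS: Axiomatic characterization; causal model; chain graph; intervention formula; ordered blocking; randomization.

## 1 Introduction

A causal directed acyclic graph (DAG) provides a rule for calculating the effect of an intervention from an observational distribution (Robins 1986; Spirtes *et al.* 1993; Pearl 1995). Lauritzen and Richardson (2002, Section 6.4) extended this rule to the chain graphs of Lauritzen and Wermuth (1989) and Frydenberg (1990). Their formula is

$$p(x_{V\setminus A}\,\|\,x_A)=\prod_{\tau}p(x_{\tau\setminus A}\mid x_{\mathrm{pa}(\tau)},x_{\tau\cap A}),\tag{1}$$

where $\tau$ ranges over the chain components. It has since been used for interference in networks (Ogburn *et al.* 2020), and the underlying construction has been extended to systems with confounding (Teh *et al.* 2026).

Formula (1) was obtained from particular equilibrium processes, and alternatively from an assumption of stable potentials. Its authors stressed how special these processes are. One might therefore expect it to be one of many reasonable ways of interpolating between a DAG and ordinary conditioning. We show that, under a short list of consistency requirements, it is the only one.

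Several axiomatic treatments of causality are available. Galles and Pearl (1998) and Halpern (2000) axiomatize the counterfactual statements of structural models, with recursiveness as a separate axiom. Bareinboim *et al.* (2012) characterize the interventional distributions compatible with a given DAG. Closest to our aim are Schenone (2020) and Sadeghi and Soo (2023), who derive a graph from axioms on interventions. Schenone obtains a DAG, postulating both that causes form no cycles and that setting a cause is the same as observing it when all third variables are held fixed. Sadeghi and Soo allow cycles and confounding and obtain Markov properties.

These axioms concern a single system. Ours concern the *map* from observational to interventional distributions, and we determine all maps which satisfy them. In this respect the problem resembles characterizations of Bayesian updating (Dietrich *et al.* 2016; Cripps 2018), with conditioning now one solution among several. We know of no earlier characterization of this kind for (1), or for its directed special case.

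Section 3 states the requirements and the theorem. Section 4 extracts an ordered blocking of the variables from any rule which meets the requirements, and Section 5 shows that the blocking determines the rule. Section 6 describes other rules which appear when the requirements are relaxed.

## 2 Basic Concepts and Notation

### 2.1 Tables and rules

Throughout, $V$ is a finite non-empty set of variables, and $x_{-v}$ abbreviates $x_{V\setminus\{v\}}$. Graphical terminology follows Lauritzen (1996).

A *table* is a strictly positive probability distribution $p$ on a product $\mathcal X=\prod_{v\in V}\mathcal X_v$ of non-empty finite sets. A *box* is a non-empty subset $E=\prod_vE_v$ of $\mathcal X$.

A *rule* assigns to every table $p$, on any such space, and every box $E$ a table $p^E$ on $E$. We read $p^E$ as the distribution which results when each $X_v$ is confined to $E_v$. If $E_v=\{x_v\}$ for $v\in A$ and $E_v=\mathcal X_v$ otherwise, we write $p^E=p(\cdot\,\|\,x_A)$. Other boxes describe, for example, withdrawing one of several treatments, or fixing one component of a vector-valued variable.

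A table on $U\subseteq V$ is identified with a table in which the variables outside $U$ have one state each. A rule on $V$ thus *induces* a rule on $U$.

### 2.2 Refinement

For each $v$, let $f_v$ map a finite set $\tilde{\mathcal X}_v$ onto $\mathcal X_v$, and let $s_v$ be a positive function on $\tilde{\mathcal X}_v$ which sums to one over each fibre of $f_v$. The table

$$\tilde p(\tilde x)=p\{f(\tilde x)\}\,s(\tilde x),\qquad s(\tilde x)=\prod_vs_v(\tilde x_v),$$

is a *refinement* of $p$. It splits the states of each variable by noise which carries no further information about the others.

### 2.3 Block rules

An *ordered blocking* is an ordered partition $B_1,\dots,B_k$ of $V$ into non-empty sets. With $C_i=B_1\cup\dots\cup B_{i-1}$, its *block rule* is

$$p^E(x)=\prod_{i=1}^kp(x_{B_i}\mid x_{C_i},\,X_{B_i}\in E_{B_i}),\qquad x\in E.\tag{2}$$

A single block gives conditioning. Singleton blocks give the truncated factorization; for its extension to sets of values, compare Pearl (2017). If $p$ is Markov with respect to a chain graph and the blocks are its chain components in a compatible order, then (2) gives (1).

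## 3 Requirements for an Intervention Rule

### 3.1 Coherent rules

We call a rule *coherent* if it has the following properties.

**(R1) Composition.** We have $p^{\mathcal X}=p$, and $(p^E)^F=p^F$ for boxes $F\subseteq E$.

**(R2) Replacement.** If $E$ restricts only $X_v$, then
$$p^E(x_v\mid x_{-v})=p(x_v\mid x_{-v},\,X_v\in E_v).$$

**(R3) Irrelevance of noise.** Let $\tilde p$ be a refinement of $p$. Let $\tilde E$ be a box such that, for each $v$, the non-empty intersections of $\tilde E_v$ with the fibres of $f_v$ all have the same $s_v$-mass. Then
$$\tilde p^{\tilde E}(\tilde x)\propto p^{f(\tilde E)}\{f(\tilde x)\}\,s(\tilde x),\qquad \tilde x\in\tilde E.$$

**(R4) Randomization.** If $r$ is a positive distribution on $\mathcal X_v$ and $p'(x)=r(x_v)\,p(x_{-v}\,\|\,x_v)$, then $p'(\cdot\,\|\,x_v)=p(\cdot\,\|\,x_v)$ for all $x_v$.

**(R5) Smoothness.** For fixed $\mathcal X$ and $E$, the map $p\mapsto p^E$ is continuously differentiable.

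By (R1), constraints may be imposed together or in any order. Requirement (R2) is a conditional form of the choice axiom of Luce (1959). It says that $p^E/p$ does not depend on $x_v$, and leaves the response of the other variables completely open.

Requirement (R3) says that it makes no difference whether we rename states, record some extra noise, or fix the result of an independent coin toss. It applies in particular when each $\tilde E_v$ is a single point or a union of fibres. This kind of invariance is due to Čencov (1982).

In (R4), $p'$ is the distribution which the rule predicts for an experiment where $X_v$ is randomized. Applied to the data from that experiment, the rule should return the same effect of $X_v$. Adjustment for pre-treatment covariates is a familiar procedure with this property.

**Theorem 1** *A rule is coherent if and only if it is the block rule of an ordered blocking of $V$. The blocking is unique.*

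There are thus 3 coherent rules for two variables, 13 for three, and 75 for four.

**Proof of sufficiency** The factors in (2) are the successive conditional distributions of $p^E$, which gives (R1). We also have

$$p^E(x)/p(x)=\prod_ip(E_{B_i}\mid x_{C_i})^{-1}.$$

This gives (R2) and (R5). It also gives (R3), since there $\tilde p(\tilde E_{B_i}\mid\tilde x_{C_i})$ is a constant multiple of $p\{f(\tilde E)_{B_i}\mid f(\tilde x)_{C_i}\}$. Finally, if $v\in B_i$ and $S=V\setminus(C_i\cup\{v\})$, then

$$p(x_{-v}\,\|\,x_v)=p(x_{C_i})\,p(x_S\mid x_{C_i},x_v).$$

Both factors are unchanged on passing to $p'$, which gives (R4). □

From now until the end of Section 5 we fix a coherent rule. Its induced rules are also coherent.

### 3.2 Weights and mechanisms

A *weight* is a function $w(x)=\prod_vw_v(x_v)$, where each $w_v$ is non-negative and not identically zero. It is a *weight on $v$* if all other factors equal one. We first extend the rule from boxes to weights.

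**Lemma 1** *There are tables $p^w$, defined on the support of $w$, such that:*

(i) *$p^{1_E}=p^E$, and $p^w$ is unchanged when a factor $w_v$ is multiplied by a positive constant;*

(ii) *$(p^w)^{w'}=p^{ww'}$ whenever $ww'$ is not identically zero;*

(iii) *for a weight on $v$, the ratio $p^w/(wp)$ does not depend on $x_v$;*

(iv) *$p^w$ is continuous in $w$ on the set of positive weights.*

**Proof** Suppose first that all $w_v\le1$. Refine $p$ by attaching to each $X_v$ a bit which equals 1 with probability $w_v(x_v)$, omitting states of probability zero. Call this table $p\langle w\rangle$, and define $p^w$ by confining all the bits to 1.

Now let $\tilde p$ be any refinement of $p$ and $\tilde E$ any box. Let $w_v(x_v)$ be the $s_v$-mass of $\tilde E_v\cap f_v^{-1}(x_v)$. The maps $\tilde x_v\mapsto(f_v(\tilde x_v),1_{\tilde E_v}(\tilde x_v))$ exhibit $\tilde p$ as a refinement of $p\langle w\rangle$ in which $\tilde E$ is a union of fibres. Hence (R3) gives

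$$\tilde p^{\tilde E}(\tilde x)=p^w(x)\,s(\tilde x)/w(x),\qquad x=f(\tilde x).\tag{3}$$

Taking $\tilde p=p$ shows that $p^{1_E}=p^E$.

Next attach two conditionally independent bits to each variable, with probabilities $w_v$ and $w'_v$. By (3), confining the first bits gives $p^w\langle w'\rangle$, and confining both sets gives $p^{ww'}$. Thus (R1) yields (ii). If every $w_v$ is constant, then $p^w=p$ by (R3). Together with (ii), this gives invariance under scaling and extends the definition to all weights. Finally, (iii) and (iv) are (R2) and (R5) applied to $p\langle w\rangle$. □

The *mechanism* of $v$ in the table $p$ is

$$q_v(x_v\mid x_{-v})=p(x_v\,\|\,x_{-v}),$$

written $q_v[p]$ when necessary. Lemma 1 gives, on the support of $w$,

$$p^w(\cdot\,\|\,x_A)=p(\cdot\,\|\,x_A)^w,\qquad q_v[p^w](\cdot\mid x_{-v})\propto w_v(\cdot)\,q_v[p](\cdot\mid x_{-v}).\tag{4}$$

The first identity follows from (i) and (ii). The second follows from the first and from (iii), applied to a table on $\{v\}$. So an intervention on one variable leaves the mechanisms of the others intact.

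## 4 The Ordering Determined by a Rule

### 4.1 Behaviour near independence

Define

$$\rho_v[p](x)=p(x_v)\,p(x_{-v}\,\|\,x_v).$$

The fixed points of $\rho_v$ are the tables in which setting $X_v$ is the same as observing it. They include every table in which $X_v$ is independent of the rest, by (R3), since such a table is a refinement of a table on $V\setminus\{v\}$.

By (R4), $\rho_v\circ\rho_v=\rho_v$. We use the following standard fact. If $\rho$ is a continuously differentiable idempotent map of a connected manifold, then its image $M$, which is also its set of fixed points, is a closed connected submanifold. Its dimension is the rank of $d\rho$ at any point of $M$. Indeed, $d\rho$ is idempotent on $M$, so its rank there equals its trace and is constant. Near $M$ the rank is no smaller, by continuity, and no larger, since $d\rho_p=d\rho_{\rho(p)}d\rho_p$. The constant rank theorem then applies.

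For a function $D$ on $\mathcal X$, let $p_\epsilon\propto p\,e^{\epsilon D}$, and let $\partial_D$ denote differentiation along this curve at $\epsilon=0$. For a product table $\nu=\prod_v\nu_v$, let $W_T(\nu)$ be the span of the functions $\prod_{v\in T}g_v(x_v)$, where each $g_v$ has mean zero under $\nu_v$. These are the usual interaction spaces, and $L^2(\nu)$ is their orthogonal sum over $T\subseteq V$.

The next proof uses Čencov's device of refining a rational distribution to a uniform one.

**Lemma 2** *For $v\in V$ and non-empty $T\subseteq V$ there are numbers $\kappa(v,T)\in\{0,1\}$ and $\lambda(v,T)$ such that, at every product table $\nu$ on every space,*

$$\partial_D\log\rho_v=\kappa(v,T)\,D,\qquad\partial_D\log q_v=\lambda(v,T)\,D\qquad\text{for all }D\in W_T(\nu).$$

*Moreover, $\kappa(v,T)=1$ if $v\notin T$ or $T=\{v\}$.*

**Proof** Suppose that $\nu$ is uniform. Both derivatives are linear maps of $D$, and by (R3) they commute with permutations of the states of each variable. The non-zero spaces $W_T(\nu)$ are absolutely irreducible and pairwise inequivalent under this product of symmetric groups. By Schur's lemma, each map is a scalar on each of them.

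By (R3), refinement replaces $\rho_v[p]$ by $(\rho_v[p]\circ f)s$, and $q_v$ by $(q_v\circ f)s_v$. It carries the curve with direction $D$ to the curve with direction $D\circ f$, and it carries $W_T(\nu)$ into $W_T(\tilde\nu)$. Any two uniform tables have a common uniform refinement, so the scalars do not depend on the space. A product table with rational margins has a uniform refinement, so the same scalars apply to it. By (R5) they apply to all product tables.

Idempotence gives $\kappa^2=\kappa$. If $v\notin T$ or $T=\{v\}$, then $X_v$ is independent of the rest along the whole curve. The curve is then fixed by $\rho_v$, so $\kappa=1$. □

Since one-point state spaces are allowed, the induced rules have the same coefficients. Write $v\preceq u$ if $\kappa(v,\{u,v\})=1$, and read this as '$v$ acts on $u$'. The relation is reflexive.

**Lemma 3**

(i) *Suppose that $\kappa(v,T)=1$ for all $T$. Then every table satisfies $p(\cdot\,\|\,x_v)=p(\cdot\mid x_v)$, and $p^w\propto wp$ for weights on $v$.*

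(ii) *If $v\not\preceq u$, then $q_u$ never depends on $x_v$, and $\lambda(u,T)=0$ whenever $u,v\in T$.*

(iii) *If $u,v\in T$, $v\preceq u$ and $\lambda(u,T)=0$, then $\lambda(v,T)=0$.*

**Proof** In (i), the fixed points of $\rho_v$ form a closed submanifold of full dimension, so every table is fixed. For a weight on $v$, (4) then gives $p^w(\cdot\mid x_v)=p(\cdot\mid x_v)$. Thus $p^w/(wp)$ depends only on $x_v$, and by Lemma 1(iii) it is constant.

For (ii), consider the induced rule on $\{u,v\}$. The fixed points of $\rho_v$ form a connected manifold of dimension $(|\mathcal X_u|-1)+(|\mathcal X_v|-1)$. It contains the product tables as a closed submanifold of the same dimension, so the two sets coincide. Hence $\rho_v[p]$ is always a product table, and $p(x_u\,\|\,x_v)$ is free of $x_v$. Applying this after all other variables have been fixed shows that $q_u$ is free of $x_v$ in general. No non-zero element of $W_T(\nu)$ is free of $x_v$, so $\lambda(u,T)=0$.

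In (iii) we may assume that $u\ne v$ and, by (ii), that $u\preceq v$. Fix all other variables. By (i) for the rule on $\{u,v\}$, the mechanisms $q_u$ and $q_v$ are the two conditional distributions of the resulting table. Thus $\log q_u-\log q_v$ is the sum of a function free of $x_u$ and a function free of $x_v$. Such sums are orthogonal to $W_T(\nu)$, so $\lambda(u,T)=\lambda(v,T)$. □

### 4.2 Two variables

Lemma 3 leaves four possibilities for a pair of variables. Three correspond to the edges $\rightarrow$, $\leftarrow$ and —. In the fourth, the variables may be associated although neither acts on the other. We exclude it by showing that the mechanisms would then solve the mean field equations of statistical physics, whose solutions are not unique.

**Proposition 1** *For any $u$ and $v$, either $u\preceq v$ or $v\preceq u$.*

**Proof** Suppose not, and pass to the induced rule on these two variables, labelled 1 and 2. By Lemma 3(ii), $q_1$ and $q_2$ are simply distributions on $\mathcal X_1$ and $\mathcal X_2$.

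The positive weights, modulo constants, form a group which acts on tables. The action is free by (4). By Lemma 1(iii) it preserves each class of tables with given odds ratios. Such a class is a connected manifold with the same dimension as the group. By invariance of domain every orbit is open in its class, so the class is a single orbit. Using (4) again, we conclude:

$$\text{there is exactly one table with given odds ratios and given }q_1,q_2.\tag{5}$$

For $a,b\in\mathcal X_1$, put $L(y)=\log\{p(a,y)/p(b,y)\}$. Confining $X_1$ to $\{a,b\}$ preserves $L$, $q_2$ and $q_1(a)/q_1(b)$. Two tables with rows $a,b$ which share $L$ and $q_2$ lie in one orbit. The weight relating them has $w_2$ constant, by (4), and then $w_1$ constant, by Lemma 1(iii). They are therefore equal. Hence there is a function $\Lambda$ such that, in every table,

$$\log\{q_1(a)/q_1(b)\}=\Lambda(q_2,L).$$

Given a positive distribution $\nu$ and functions $L,L'$, there is a table with three rows, with $q_2=\nu$, whose successive log row ratios are $L$ and $L'$. To obtain it, use (5) and adjust the additive constants by a weight on variable 1. It follows that

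$$\Lambda(\nu,L+L')=\Lambda(\nu,L)+\Lambda(\nu,L').$$

For a constant $c$ we have $\Lambda(\nu,c)=c$, because the mechanisms of a product table are its margins. By (R3), $\Lambda$ is unchanged by refinement or permutation of the states of $X_2$. If $\nu$ is uniform, summing over the cyclic shifts of $L$ therefore shows that $\Lambda(\nu,L)$ is the mean of $L$. By refinement, whenever $q_2$ is rational,

$$\log\frac{q_1(a)}{q_1(b)}=\sum_yq_2(y)\log\frac{p(a,y)}{p(b,y)}.\tag{6}$$

The same holds with the variables interchanged.

Now consider the class of tables

$$p(x_1,x_2)\propto3^{x_1x_2}\exp(h_1x_1+h_2x_2),\qquad x_1,x_2\in\{-1,1\}.$$

By (5), for each rational $m\in(-1,1)$ it has a member in which both mechanisms have mean $m$. For this member, (6) reads

$$\log\frac{1+m}{1-m}=2m\log3+2h_i,\qquad i=1,2.$$

Both $m=0$ and $m=1/2$ give $h_1=h_2=0$. The same table thus has two different pairs of mechanisms, a contradiction. □

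### 4.3 Absence of partially directed cycles

The main step is to show that every interaction is registered by some mechanism.

**Proposition 2** *For every non-empty $T\subseteq V$ there is a $j\in T$ with $\lambda(j,T)\ne0$.*

**Proof** Take a minimal set for which this fails, and pass to the induced rule, so that the set is $V$. For a single variable $q_v=p$ and $\lambda=1$, so $|V|\ge2$. By Proposition 1 we can choose distinct $u,v$ with $v\preceq u$.

Call $D$ *null* at $p$ if $\partial_D\log q_j=0$ for all $j$. By Lemma 2 and minimality, the null functions at a product table $\nu$ are exactly the sums of a constant and an element of $W_V(\nu)$.

Give each variable other than $v$ the states $\pm1$, and write $z=x_{-v}$. Let $\alpha_m$ be the product distribution of $z$ in which $X_u$ has mean $m$ and the remaining variables are uniform. Put

$$L_m(z)=(x_u-m)\prod_{j\ne u,v}x_j.$$

Let $[m_1,\dots,m_k]$ be the table in which $X_v$ is uniform on $\{1,\dots,k\}$ and $z$ has distribution $\alpha_{m_a}$ given $X_v=a$. It is a refinement of a table on $\{u,v\}$. By (R3), and Lemma 3(i) for the rule on $\{u,v\}$, confining $X_v$ to a subset simply selects the corresponding sublist.

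At $[0,0]$ the null functions form a space of dimension two. By (R5) we can fix a small $m\ne0$ for which the null space at $[0,m]$ has dimension at most two. We shall find three independent elements in it.

Consider $p=[0,0,m]$ and the function $D$ with rows $(L_0,-L_0,0)$, indexed by $x_v$. Interchanging states 1 and 2 of $X_v$ carries $p_\epsilon$ to $p_{-\epsilon}$. We claim that $D$ is null.

Confine $X_v$ to $\{1,2\}$. This turns $p_\epsilon$ into a curve through $[0,0]$; let $D'$ be the derivative of its logarithm at zero. By (R2) the two rows of $D'$ differ by $2L_0$, and by the symmetry they sum to zero. Hence $D'=(L_0,-L_0)$, which belongs to $W_V([0,0])$ and is null. By (4), the following quantities therefore have derivative zero along the original curve:

- $q_j$ for $j\ne v$, evaluated at $x_v=1$ or $x_v=2$;
- the ratio $q_v(1\mid z)/q_v(2\mid z)$.

The remaining quantities are $q_j$ at $x_v=3$, for $j\ne v$, and $q_v(3\mid z)$. These are even functions of $\epsilon$, so their derivatives also vanish. This proves the claim.

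Now confine $X_v$ to $\{1,3\}$ instead. We obtain a curve through $[0,m]$. Its direction is null by (4), and the two rows of this direction differ by $L_0$, by (R2).

The same argument, starting from $[m,m,0]$ and $(L_m,-L_m,0)$, gives a null function at $[0,m]$ whose rows differ by $L_m$. Since $L_0$ and $L_m$ are linearly independent, these two null functions and the constants span a space of dimension three. This is a contradiction. □

**Proposition 3** *The relation $\preceq$ is a total preorder. If $v\preceq u$ for all $u$, then every table satisfies $p(\cdot\,\|\,x_v)=p(\cdot\mid x_v)$, and $p^w\propto wp$ for weights on $v$.*

**Proof** Totality is Proposition 1. Suppose that $u\preceq v\preceq j$ but $u\not\preceq j$, and put $T=\{u,v,j\}$. Lemma 3(ii) gives $\lambda(j,T)=0$. Two applications of Lemma 3(iii) give $\lambda(v,T)=\lambda(u,T)=0$, contradicting Proposition 2. So $\preceq$ is transitive.

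Now let $v\preceq u$ for all $u$, and suppose that $\kappa(v,T)=0$. Then $v\in T$ and $|T|\ge2$. Pass to the induced rule on $T$. At a product table $\nu$, the distributions $p(\cdot\,\|\,x_v)$ have derivative zero in the directions $W_T(\nu)$. For $u\ne v$, the mechanism $q_u$ is a differentiable function of these distributions, by (R1) and (R5). Hence $\lambda(u,T)=0$ for all $u\in T\setminus\{v\}$. Lemma 3(iii) gives $\lambda(v,T)=0$, again contradicting Proposition 2. Thus every $\kappa(v,T)$ equals one, and Lemma 3(i) applies. □

## 5 From the Ordering to the Formula

### 5.1 Completion of the proof

Let $B_1,\dots,B_k$ be the equivalence classes of $\preceq$, listed so that earlier classes act on later ones. For a block rule this recovers the original blocking, which proves the uniqueness in Theorem 1.

**Proof of necessity in Theorem 1** We use induction on $|V|$. For one variable the assertion is (R2). Otherwise choose $v\in B_1$. For $a\in E_v$, Proposition 3 and (4) give

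$$p^E(\cdot\mid X_v=a)=p^E(\cdot\,\|\,a)=p(\cdot\,\|\,a)^{E_{-v}}=p(\cdot\mid X_v=a)^{E_{-v}}.$$

By induction, the last expression is given by the block rule on $V\setminus\{v\}$. It therefore equals the conditional distribution given $X_v=a$ under the right-hand side of (2). Thus the ratio of the two sides of (2) depends only on $x_v$. If $B_1$ has a second element, the same argument applies to it, so the ratio is constant and we are done.

Suppose then that $B_1=\{v\}$. By Lemma 3(ii), $q_v$ does not depend on $x_{-v}$. It suffices to prove that

$$q_v(x_v)=p(x_v)\quad\text{for every table }p.\tag{7}$$

Indeed, (7) and (4) give $p^E(x_v)=p(x_v\mid X_v\in E_v)$, which is the margin required by (2).

For tables $\alpha,\beta$ on the same space $\mathcal X_{-v}$, form the table in which $X_v$ is uniform on $\{1,2\}$, with conditional distributions $\alpha$ and $\beta$. Let $d(\alpha,\beta)=\log\{q_v(1)/q_v(2)\}$ in this table. By Proposition 3, any table $p$ is brought to this form by the weight on $v$ equal to $1/p(x_v)$ at two chosen states $a,b$ and zero elsewhere. Hence, by (4),

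$$d\{p(\cdot\mid a),p(\cdot\mid b)\}=\log\frac{q_v(a)}{p(a)}-\log\frac{q_v(b)}{p(b)}.\tag{8}$$

Taking $X_v$ to have three states shows that

$$d(\alpha,\beta)+d(\beta,\gamma)=d(\alpha,\gamma).\tag{9}$$

By (R3), $d$ is unchanged when the same refinement is applied to both arguments.

Choose $u\in B_2$, and suppose that $\alpha$ and $\beta$ give $X_u$ the same margin $r$. Let $p$ be the table which defines $d(\alpha,\beta)$. By induction, in the table $p(\cdot\,\|\,x_u)$ the margin of $X_v$ is its mechanism, namely $q_v$. By Proposition 3 and (R1), its conditional distributions given $X_v$ are $\alpha(\cdot\,\|\,x_u)$ and $\beta(\cdot\,\|\,x_u)$. These equal $\alpha(\cdot\mid x_u)$ and $\beta(\cdot\mid x_u)$, because $u$ acts on every variable of $V\setminus\{v\}$. Randomizing $X_u$ according to $r$ therefore produces

$$p'(x)=r(x_u)\,p(x_{-u}\,\|\,x_u)=q_v(x_v)\,p(x_{-v}\mid x_v).$$

By (R4), $p'(\cdot\,\|\,x_u)=p(\cdot\,\|\,x_u)$, and hence $q_v[p']=q_v$. This is also the margin of $X_v$ under $p'$. Applying (8) to $p'$ gives $d(\alpha,\beta)=0$.

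By (9), it follows that in general $d(\alpha,\beta)$ depends only on the two margins of $X_u$. We may thus take the other variables to be independent and uniform under both tables, and then remove them by (R3). What remains is a function of two distributions of a single variable, which satisfies (9) and is invariant under common refinement. Lemma 4 in the appendix shows that it vanishes. Now (8) gives (7). □

### 5.2 The graph of a rule

Given a rule and a table $p$, define a graph $\mathcal K(p)$ of direct effects. Draw $u$ — $v$ if $q_v$ depends on $x_u$ and $q_u$ depends on $x_v$. Draw $u\to v$ if only the first of these holds.

**Corollary 1** *For a coherent rule and any table $p$, the graph $\mathcal K(p)$ is a chain graph. The table obeys the Lauritzen–Wermuth–Frydenberg Markov property for this graph, and its interventional distributions are given by (1).*

**Proof** By (2), for $v\in B_i$ we have $q_v=p(x_v\mid x_{(C_i\cup B_i)\setminus\{v\}})$. Thus $q_v$ is free of later blocks. For another $u\in C_i\cup B_i$, it is free of $x_u$ exactly when

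$$u\perp\!\!\!\perp v\mid(C_i\cup B_i)\setminus\{u,v\}.$$

This condition is symmetric within a block. Edges within blocks are therefore undirected, and edges between blocks point forwards.

The displayed independences form the pairwise block-recursive Markov property. For positive distributions this is equivalent to the global chain graph Markov property (Frydenberg 1990; Lauritzen 1996, Section 3.2.3). Consequently $p(x_{B_i}\mid x_{C_i})=\prod_{\tau\subseteq B_i}p(x_\tau\mid x_{\mathrm{pa}(\tau)})$, and (2) becomes (1). □

The two extremes are each singled out by one further condition.

**Corollary 2** *A coherent rule is ordinary conditioning if and only if it is invariant under permutations of the variables. It is the truncated factorization for a total ordering if and only if, in every table $p'$ of (R4), $X_v$ keeps the distribution $r$ under all interventions on the other variables.*

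**Proof** Only the blocking with a single block is invariant under all permutations, which proves the first statement. If $B_i=\{v\}$, then $p'(x_v\mid x_{C_i})=r(x_v)$, and (2) preserves this factor under interventions on other variables. If $u$ and $v$ share a block, take a table on $\{u,v\}$ in which they are dependent. Then $p'(x_v\,\|\,x_u)=p'(x_v\mid x_u)$, which is not always $r(x_v)$. □

## 6 Other Intervention Rules

### 6.1 A directed cycle

Transitivity was obtained from interactions among three variables. These cannot be dispensed with.

We need a normalization of factors around a cycle. Let $\psi_i(x_{i-1},x_i)$ be positive matrices, with indices taken modulo $n\ge2$. There is a unique family of conditional distributions of the form

$$q_i(x_i\mid x_{i-1})=c_i\,\psi_i(x_{i-1},x_i)\,b_i(x_i)/b_{i-1}(x_{i-1}),\tag{10}$$

with positive constants $c_i$ and positive functions $b_i$. Indeed, normalization requires $\psi_ib_i\propto b_{i-1}$. So $b_n$ is the Perron eigenvector of $\psi_1\cdots\psi_n$, and it determines the other $b_i$ up to scale.

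**Proposition 4** *On the tables for three variables with no three-factor interaction, there is a rule satisfying (R1)–(R5) whose graph is $1\to2\to3\to1$ whenever all three two-factor interactions are present.*

**Proof** These tables have the form $p\propto\psi_1\psi_2\psi_3$. Two such factorizations of the same table differ by factors of the kind appearing in (10). Hence $p$ has a unique representation $p\propto\prod_iq_i(x_i\mid x_{i-1})$, which depends smoothly on $p$. Define

$$p^E(x)\propto\prod_iq_i(x_i\mid x_{i-1},\,X_i\in E_i).\tag{11}$$

This is again a representation of the same form, so uniqueness gives (R1). Confining $X_i$ multiplies $p$ by a function of $x_{i-1}$, giving (R2). Refinement multiplies $q_i$ by $s_i$, giving (R3). Randomization replaces $q_i$ by $r$, giving (R4). All these operations stay within the class, and the mechanisms are the $q_i$. □

Globally normalized products for cyclic graphs were proposed by Schmidt and Murphy (2009). The normalization (10) makes the factors functions of $p$, as a rule requires. By Theorem 1, (11) has no coherent extension to all tables.

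### 6.2 Dropping one requirement

**Proposition 5** *For each of (R1)–(R5), there is a rule on two variables which satisfies the other four and is not a block rule.*

**Proof** *Without (R1).* First replace $p$ by $p(x_2)p(x_1\mid x_2,X_1\in E_1)$, and then apply the corresponding operation for $X_2$ to the result. Each step is an instance of a block rule, which gives (R2), (R3) and (R5). Fixing either variable leaves the other with its marginal distribution. This gives (R4), and is true of no block rule.

*Without (R2).* Let $p^E$ be the table on $E$ with the odds ratios of $p$ and the margins $p(x_i\mid X_i\in E_i)$. It exists and is unique (Sinkhorn 1967), and is smooth in $p$ by the implicit function theorem. Uniqueness gives (R1) and (R3). Fixing either variable again leaves the other with its marginal distribution.

*Without (R3), or without (R4).* Put

$$p^E(x)\propto c(x_1)\,p(x_1)\,p(x_2\mid x_1,X_2\in E_2),\qquad x\in E,$$

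where, with $H$ denoting entropy under $p$, either

$$c(x_1)=\exp\{H(X_2\mid x_1)-H(X_2\mid x_1,X_2\in E_2)\}\qquad\text{or}\qquad c(x_1)=p(E_2\mid x_1)^{1/2}.$$

Both choices equal one when $E_2=\mathcal X_2$ and telescope under successive restrictions. Thus (R1), (R2) and (R5) hold, and setting $X_1$ is the same as observing it.

For the first choice, $p(x_1\,\|\,x_2)$ is free of $x_2$. It equals $p(x_1)$ for product tables, which gives (R4), but not for all tables, so the rule is not a block rule. The second choice changes only by a constant factor in the situation of (R3), so (R3) holds. It gives $p(x_1\,\|\,x_2)\propto p(x_1)p(x_2\mid x_1)^{1/2}$, which no block rule does.

*Without (R5).* Write $\mathbb R=A_1\oplus A_2$ as a direct sum of two non-zero rational subspaces. Splitting $\log p$ accordingly and applying (10) gives a unique representation $p\propto q_1(x_1\mid x_2)q_2(x_2\mid x_1)$ in which the log odds ratios of $q_i$ belong to $A_i$. Define the rule by (11). Then (R1)–(R4) follow as in Proposition 4. The graph is $1\to2$ for some tables and $2\to1$ for others, so this is not a block rule. □

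## 7 Discussion

### 7.1 Variables on an equal footing

Lauritzen and Richardson (2002) argued that an undirected edge is a definite causal hypothesis, and cannot serve as a way of withholding judgement. Theorem 1 gives a counterpart at the level of interventions. A coherent rule which treats two variables symmetrically must let each act on the other, through compatible conditional distributions. The balance condition of their dynamic models is thus forced without reference to any dynamics.

Intermediate relations do exist once (R4) is abandoned. The square-root rule in Section 6.2 has the form of the equilibrium of a slow and a fast system held at different temperatures (Coolen *et al.* 1993). Used as a general rule, however, it halves the log odds ratios of a randomized experiment on $X_2$.

### 7.2 Scope of the assumptions

The theorem classifies rules. It does not assert that a particular population obeys one of them. In particular, Proposition 1 shows that the hypothesis of pure confounding, which does determine the effects of point interventions, cannot be extended to a coherent rule.

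We have assumed that the rule is defined for all positive tables on all finite spaces, and for interventions which leave several values available. Proposition 4 shows that smaller classes of tables can admit further rules. We have not classified these, nor determined whether continuity could replace (R5).

### 7.3 Summary

A coherent rule has exactly one free ingredient, an ordered blocking of the variables. Given the blocking and the observational distribution, the chain graph, its Markov property and the intervention formula (1) are all determined.

## Appendix: A Functional Equation

The following fact was used in Section 5.1. It needs no regularity assumption.

**Lemma 4** *Let $d(\alpha,\beta)$ be a real number, defined for every pair of positive distributions on a common finite set. Suppose that $d$ satisfies (9), and is unchanged when the same refinement is applied to both arguments. Then $d=0$.*

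**Proof** Fix $\alpha$ and $\beta$ on a set $\mathcal Y$. For $0<c<1$, let $\alpha^c$ be the distribution which equals $c\alpha$ on $\mathcal Y$ and gives mass $1-c$ to one extra point. Define $\beta^c$ in the same way.

The pairs $(\alpha^c,\alpha^{c'})$ and $(\beta^c,\beta^{c'})$ are each a common refinement of the two-point distributions $(c,1-c)$ and $(c',1-c')$. Hence $d(\alpha^c,\alpha^{c'})=d(\beta^c,\beta^{c'})$. By (9), the number $e=d(\alpha^c,\beta^c)$ therefore does not depend on $c$.

Now take $n\ge2$ disjoint copies of $\mathcal Y$, each with mass $1/n$ and conditional distribution $\alpha$. Replace $\alpha$ by $\beta$ in one copy at a time. Each consecutive pair of distributions is a common refinement of $(\alpha^{1/n},\beta^{1/n})$. The first and last distributions form a common refinement of $(\alpha,\beta)$. Thus (9) gives $d(\alpha,\beta)=ne$. Taking $n=2$ and $n=3$ shows that $e=0$, and hence $d(\alpha,\beta)=0$. □
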